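\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\bfi}{\bfseries\itshape}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\bC}{\mathbf C}
\newcommand{\bz}{\mathbf z}
\newcommand{\ind}{\mathbb I}
\newcommand{\qed}{\quad$\blacksquare$}

\begin{document}

\title{\textbf{Hybrid forecasting of temporally aggregated ARMA processes: minimax rates for an unknown innovation density with Gaussian tails}}
\author{Claude}
\date{Autonomous unpublished manuscript}
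\maketitle

\begin{abstract}
The optimal forecast of a temporally aggregated ARMA process is in general nonlinear and depends on the whole innovation density. We determine, up to constant factors, how well it can be learned from $M$ aggregated observations and an independent high frequency sample of size $T\le KM$, where $K$ is the aggregation period. We treat stationary models of known orders, with coefficients in a compact convex set, whose aggregate has a nontrivial moving average part and satisfies a generic coprimality condition. The innovation density is the Gaussian density times an unknown factor, bounded above and below, whose derivative of order $s-1$ has uniformly locally bounded variation. The minimax estimation error has order
\[
M^{-1}\min\Bigl\{M^{\frac1{2ds+1}},\ (M/T)^{\frac1{2(d-1)s}}\Bigr\},
\]
where $d$ is the free distance of a convolutional code attached to the model. We compute $d$ for generic stock and flow aggregates. When $T$ is proportional to $M$, a nonlinear version of the hybrid scheme of Grigoryeva and Ortega attains the parametric rate $1/M$. Every forecast based on aggregated data alone is then worse, in the minimax sense, by a power of $M$.
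\end{abstract}

\section{Introduction}

The temporal aggregate of an ARMA process satisfies an ARMA equation, and the consequences of this fact for linear prediction are classical~\cite{AW,Tiao,Brewer,Lut}. Grigoryeva and Ortega~\cite{GO} observed that the frequency used for estimation need not be the one used for prediction. Their {\bfi hybrid scheme} fits a model to a high frequency sample, aggregates the fitted model, and applies it to an independent aggregated sample. They split the total mean square error into a {\bfi characteristic error}, which remains when the model is known, and an {\bfi estimation error}, and they give examples in which the hybrid scheme lowers the total.

Their construction raises a basic question: how much is high frequency data worth when it is used only for estimation? For linear forecasts in regular models of fixed order, all the usual schemes have estimation errors inversely proportional to the sample size, so that only a constant is at stake. However, as noted in~\cite{GO}, the aggregated model is only a weak ARMA model, whose innovations are uncorrelated but need not be independent. Its optimal forecast, the conditional expectation, is a nonlinear function of the entire past and involves the unknown innovation density.

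We answer the question for this optimal forecast. We assume stationarity, known orders, the conditions (A1)--(A3) of Section~\ref{sec:model}, and an innovation density with smoothness $s$ that lies between two multiples of the Gaussian density. Under these hypotheses we obtain the following results.
\begin{itemize}
\item With $M$ aggregated observations alone, the minimax estimation error has order $M^{-2ds/(2ds+1)}$. Here $d$ is the least number of innovations that can appear in a nonzero finite linear combination of aggregated observations.
\item A nonlinear hybrid forecast trained on $T\le KM$ high frequency observations has estimation error $O(1/T)$, although the model is infinite dimensional and the density may be discontinuous.
\item We find the minimax rate for every $T$ between $0$ and $KM$, with no logarithmic gap. High frequency data start to matter at $T=M^{(2s+1)/(2ds+1)}$, which is a small power of $M$ when $d$ is large.
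\end{itemize}

Several earlier ideas are related. Convolution densities can be estimated at the parametric rate from their summands. This was found by Frees~\cite{Frees} and developed for linear processes by Schick and Wefelmeyer~\cite{SW}, and for prediction in fully observed autoregressions in~\cite{MSW}. Closest in spirit to our second result is the work of Delaigle, Hall, and M\"uller~\cite{DHM}, who obtain parametric rates in regression when covariates are exact in training and noisy at prediction time. Density estimation from independent group totals is studied in~\cite{LW,Meister}, and nonlinear prediction of non-Gaussian linear processes in~\cite{Ros}. Work on privileged time series information~\cite{Karl,JJ} proves variance reductions for systems with linear Gaussian dynamics.

Our target is a conditional expectation given an unbounded number of overlapping linear constraints. We must identify how much smoothing survives this conditioning, uniformly in the number of constraints. We know of no earlier minimax rate for this problem.

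\section{Optimal forecasting of temporally aggregated ARMA processes}
\label{sec:model}

In this section we describe the model and the integer $d$, and state how the optimal forecast depends on the model. The proofs are in the appendices.

\subsection{The aggregated model and its free distance}

Let $X$ be the stationary solution of the ARMA($p,q$) equation $\mathbf\Phi(L)X=\mathbf\Theta(L)\varepsilon$, with coefficient vector $\beta\in\mathbb R^{p+q}$ and independent innovations of density $f$. Fix $K\ge2$ and weights $w_1,\dots,w_K$ with $w_K\ne0$, and let $K^*$ be the index of the first nonzero weight. The aggregated series is $Y_m=\sum_{i=1}^Kw_iX_{(m-1)K+i}$, and $B$ denotes its backward shift. If $\mathbf\Phi(z)=\prod_i(1-x_iz)$, put
\[
\mathbf\Phi^*(z)=\prod_{i=1}^p(1-x_i^Kz)=1-\sum_{j=1}^p\phi_j^*z^j,\qquad
\bC(z)=\Bigl(\sum_{i=0}^{K-1}w_{K-i}z^i\Bigr)\mathbf\Theta(z)\frac{\mathbf\Phi^*(z^K)}{\mathbf\Phi(z)}=\sum_{i=0}^rc_iz^i,
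\]
where $r=K-K^*+p(K-1)+q$. Then
\begin{equation}\label{eq:V}
V_m:=\mathbf\Phi^*(B)Y_m=\sum_{i=0}^rc_i\varepsilon_{mK-i}.
\end{equation}
Write $\bC(z)=\sum_{j=0}^{K-1}z^j\bC_j(z^K)$. We let $\beta$ range over a compact convex set $\cB$, possibly a single point, on which the following hold.
\begin{description}
\item[(A1)] $\mathbf\Phi$ and $\mathbf\Theta$ have exact degrees $p$ and $q$, no common root, and no root in the closed unit disc.
\item[(A2)] $\bC_0,\dots,\bC_{K-1}$ have no common complex root.
\item[(A3)] $V$ is not white noise, that is, the aggregated model has a nontrivial moving average part.
\end{description}

\begin{definition}
The {\bfi free distance} $d(\beta)$ is the least number of nonzero coefficients of $\mathbf A(z^K)\bC(z)$ over all nonzero real polynomials $\mathbf A$. We set $d=\min_{\beta\in\cB}d(\beta)$.
\end{definition}

The term comes from coding theory, since these products form a convolutional code of rate $1/K$~\cite{Forney}. We always have $d\ge3$. Indeed, if only one $\bC_j$ were nonzero, it would be constant by (A2). If several are nonzero and $d(\beta)\le2$, they are all monomials. In either case $V$ would be white noise.

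\begin{proposition}\label{prop:generic}
Suppose that $w_{K^*},\dots,w_K$ are nonzero and $r\ge K$. For Lebesgue almost every $\beta$ satisfying {\rm(A1)}, conditions {\rm(A2)} and {\rm(A3)} hold and $d(\beta)=r+1$. Every sufficiently small closed ball around such a point is an admissible set $\cB$ with $d=r+1$.
\end{proposition}

\subsection{The optimal forecast and its dependence on the model}

Fix an integer $s\ge1$ and any $\Lambda>1$, and let $\varphi$ be the standard normal density. The class $\cF$ consists of the probability densities $f=\varphi g$ with mean zero such that
\begin{equation}\label{eq:class}
g\ge\Lambda^{-1},\qquad |g^{(j)}|\le\Lambda\quad(0\le j<s),\qquad \sup_x|g^{(s)}|([x,x+1])\le\Lambda.
\end{equation}
The distributional derivative $g^{(s)}$ is allowed to be a measure. In particular $f$ may have jumps when $s=1$. We write
\[
n=(d-1)s\ge2 .
\]

Place the forecast origin at $m=0$ and fix a window length $\ell$. Restrict $\varepsilon$ to the times $\mathcal I=\{(1-\ell)K-r,\dots,K\}$. By~\eqref{eq:V} there are a matrix $A$ and a vector $\bz$ with
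\[
(V_{1-\ell},\dots,V_0)'=A\varepsilon,\qquad V_1=\langle\bz,\varepsilon\rangle .
\]
For $v\in\mathbb R^\ell$, let $\mathbb P^v$ be the probability on the affine space $\{e:Ae=v\}$ with density proportional to $\prod_tf(e_t)$, and let $E^v$ be its expectation. Put $Z=\langle\bz,e\rangle$ and $\nu_{\beta,f}(v)=E^vZ$. The forecast of $Y_1$ associated with the model $(\beta,f)$ is
\begin{equation}\label{eq:forecast}
\mu^\ell_{\beta,f}=\sum_{j=1}^p\phi_j^*Y_{1-j}+\nu_{\beta,f}\bigl((\mathbf\Phi^*(B)Y_m)_{1-\ell\le m\le0}\bigr).
\end{equation}
It uses the last $\ell+p$ observations, and we use the same notation at any other origin. The choice $f=\varphi$ gives a linear forecast.

Let $J_k=[k-1,k+1]$ for $k\in\mathbb Z$. For a function $\psi$, set
\[
\delta_{j,k}(\psi)=\inf\Bigl\{\sup_{J_k}|D|:\ D^{(j)}=\psi\text{ on }J_k\Bigr\}.
\]
Throughout, positive constants $c$, $C$, and $\rho<1$ may change between occurrences. They depend on $K,w,\cB,s,\Lambda$, but not on $\ell$, on the sample sizes, or on the model in $\cB\times\cF$. The symbols $\lesssim$ and $\asymp$ hide such constants.

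\begin{theorem}\label{th:stable}
There is $\kappa\in(0,1/4)$ such that the following hold when $Y$ is generated by $(\beta,f)\in\cB\times\cF$.
\begin{description}
\item[(i)] $|\mu^\ell_{\beta,f}-\mu^\ell_{\beta,\varphi}|\le C_0$ for a constant $C_0$. Moreover, $\|E[Y_1|\mathcal A]-\mu^\ell_{\beta,f}\|_2\le C\rho^\ell$ for every $\sigma$-algebra $\mathcal A$ between $\sigma(Y_{1-\ell-p},\dots,Y_0)$ and $\sigma(Y_m:m\le0)$.
\item[(ii)] For all $(\tilde\beta,\tilde f)\in\cB\times\cF$ and $0\le j\le n$,
\begin{equation}\label{eq:stable}
\|\mu^\ell_{\tilde\beta,\tilde f}-\mu^\ell_{\beta,f}\|_2\le C|\tilde\beta-\beta|+C\sum_{k\in\mathbb Z}e^{\kappa k^2}\delta_{j,k}(\tilde f-f).
\end{equation}
\end{description}
\end{theorem}

\begin{remark}\normalfont
By~\eqref{eq:stable}, an error in the density is integrated $(d-1)s$ times before it reaches the forecast. The reason is that any $d-1$ innovations can be varied freely without changing the aggregated data. A derivative falling on one innovation can therefore be passed to others, each of which absorbs $s$ derivatives. The strict inequality $\kappa<1/4$ allows the tails of $f$ to be estimated as well.
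\end{remark}

\section{Forecasting with an estimated innovation density}

We now observe $Y_1,\dots,Y_M$ and, as in~\cite{GO}, an independent high frequency sample $X'_1,\dots,X'_T$ from the same model. For any forecast $\widehat Y$ computed from them,
\[
E(Y_{M+1}-\widehat Y)^2=E(Y_{M+1}-\mu_M)^2+E(\widehat Y-\mu_M)^2,\qquad \mu_M=E[Y_{M+1}|Y_1,\dots,Y_M].
\]
The first term on the right is the characteristic error of the optimal forecast, and the second is the estimation error.

\subsection{A nonlinear hybrid scheme}\label{sec:hybrid}

Fix $\kappa<\kappa_1<\kappa_2<1/4$. The scheme has three steps.
\begin{description}
\item[(i)] Choose $\widehat\beta\in\cB$ whose first $j_0$ autocorrelations are closest to the sample autocorrelations of $X'_1,\dots,X'_{\lfloor T/2\rfloor}$. Here $j_0$ is a sufficiently large constant.
\item[(ii)] Write $\mathbf\Phi/\mathbf\Theta=\sum_j\pi_j(\beta)z^j$, and let $\widehat F$ be the empirical distribution function of the residuals $\sum_{j<t}\pi_j(\widehat\beta)X'_{t-j}$, $T/2<t\le T$. Choose $\widehat f$ to minimize, within $1/T$, the distance $\int e^{\kappa_1x^2}|\widetilde F-\widehat F|\,dx$ over $\tilde f\in\cF$, where $\widetilde F$ is the distribution function of $\tilde f$.
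\item[(iii)] Forecast with the aggregated fitted model: $\widehat Y^{\rm H}=\mu^{M-p}_{\widehat\beta,\widehat f}$ at origin $M$.
\end{description}

\begin{theorem}[Hybrid forecasting at the parametric rate]\label{th:hybrid}
Assume {\rm(A1)--(A3)}. Uniformly over $\cB\times\cF$, for $T\ge2$ and $M>p$,
\[
E(\widehat Y^{\rm H}-\mu_M)^2\le C(T^{-1}+\rho^M).
\]
\end{theorem}

\subsection{The minimax estimation error}

Define
\[
\mathcal E(M,T)=\inf_{\widehat Y}\ \sup_{(\beta,f)\in\cB\times\cF}E(\widehat Y-\mu_M)^2,
\]
where the infimum runs over all measurable functions of the two samples. The following is our main result.

\begin{theorem}[The value of high frequency data]\label{th:main}
Assume {\rm(A1)--(A3)} and put $T_*=M^{(2s+1)/(2ds+1)}$. For all sufficiently large $M$,
\begin{equation}\label{eq:main}
\mathcal E(M,T)\asymp
\begin{cases}
M^{-\frac{2ds}{2ds+1}},&0\le T\le T_*,\\[4pt]
\dfrac1M\Bigl(\dfrac MT\Bigr)^{\frac1{2(d-1)s}},&T_*\le T\le KM .
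\end{cases}
\end{equation}
The lower bound already holds when $\beta$ is a known point with $d(\beta)=d$. It also holds when the forecaster is given a further independent aggregated sample of length $M$.
\end{theorem}

\begin{corollary}\label{cor:linear}
For each $\beta\in\cB$ there is $f\in\cF$ for which the following holds. Forecasts that are linear in $Y_1,\dots,Y_M$, with coefficients computed from independent data, have $E(\widehat Y-\mu_M)^2$ bounded away from zero as $M\to\infty$.
\end{corollary}

\section{Comparison of the schemes. Examples}

Suppose that the training and forecasting samples span the same length of time, so that $T=KM$. The hybrid forecast then has the optimal rate $1/M$. If the training sample is aggregated before estimation, no method improves on the worst case rate $M^{-2ds/(2ds+1)}$. An aggregated series must have length of order $M^{1+1/(2ds)}$ to match the hybrid forecast.

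Now let $T=M^a$ with $(2s+1)/(2ds+1)<a<1$. The rate~\eqref{eq:main} is smaller by a power of $M$ than both $1/T$ and $M^{-2ds/(2ds+1)}$, so the two samples complement each other. In the proof, the aggregated sample determines the features of $f$ that are wider than $(T/M)^{1/(2n)}$, and the high frequency sample determines the narrower ones.

\begin{example}{Stock and flow aggregation.}\normalfont\
When $r\ge K$, Proposition~\ref{prop:generic} gives the generic values
\[
d=p(K-1)+q+1\quad\text{for stocks},\qquad d=(p+1)(K-1)+q+1\quad\text{for flows}.
\]
\end{example}

\begin{example}{Flow aggregation of an {\rm AR(1)} model.}\normalfont\
Take $K=2$, $s=1$, and $0<|\phi|<1$. Then $\bC_0=1+\phi z$ and $\bC_1=1+\phi$, so that (A1)--(A3) hold and $d=3$. The minimax error has order $M^{-6/7}$ for $T\le M^{3/7}$, and order $M^{-3/4}T^{-1/4}$ from there up to $T=2M$. For yearly totals of a generic monthly AR(1) process we have $d=23$, and the threshold is $T_*=M^{3/47}$.
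\end{example}

\section{Conclusions}

For the models considered here, estimating at high frequency changes the rate at which the optimal aggregated forecast can be learned. The rate is determined by the two sample sizes, the smoothness of the innovation density, and the free distance.

The results concern forecasters who observe the path to be predicted only in aggregated form. They do not say that such a forecaster beats one who sees that path at high frequency. The Gaussian envelope is used in the proofs, heavier tails are not covered, and we make no claim of computational efficiency.

\section{Appendices}

\subsection{The conditional law of the innovations}

In this subsection $f=\varphi g$ is only required to satisfy~\eqref{eq:class}. Let $N=\ker A$, let $Q$ be the orthogonal projection on $N$, and put $P=I-Q$. Under $\mathbb P^v$ we have $e=\bar e+\zeta$, where $\bar e=A'(AA')^{-1}v$ and $\zeta=Qe$. The law of $\zeta$ is the standard Gaussian law on $N$ reweighted by $\prod_tg(\bar e_t+\zeta_t)$.

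We write $\mathbf 1_t$ for the $t$-th unit vector. The symbol $W_t$ stands for any quantity of the form
\[
C\Bigl(1+\sum_m\rho^{|mK-t|}|v_m|\Bigr)^C.
\]
When $v=\mathbf\Phi^*(B)Y$ and $Y$ is generated by any model in $\cB\times\cF$, every moment of $W_t$ is uniformly bounded. Constants may also depend on fixed exponents that appear in the statements.

\begin{lemma}\label{lem:geom}
There is a constant $R$ with the following properties.
\begin{description}
\item[(i)] $A$ has a right inverse $\Gamma$ with bounded entries, continuous in $\beta$, such that $\Gamma_{tm}=0$ unless $(m-1)K<t\le mK+R$. The entries of $A'(AA')^{-1}$, $P$, and $Q$ decay exponentially with the distance in time. The same holds for the submatrix $A^u$ of rows $m>u/K$ and columns $t>u$, for any $u\in K\mathbb Z$.
\item[(ii)] If $t\in U\subset\mathcal I$ and $|U|\le d-1$, there is $y\in N$ supported within distance $R$ of $t$, with $|y|\le C$, $y_t=1$, and $y=0$ on $U\setminus\{t\}$. In particular $Q_{tt}\ge c$.
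\end{description}
\end{lemma}

\noindent\textbf{Proof.} (i) Let $r'=\lfloor r/K\rfloor$, which is the largest degree of the $\bC_j$. The map $(\mathbf G_j)\mapsto\sum_j\bC_j\mathbf G_j$, from polynomials of degree at most $r'$ to those of degree at most $2r'$, is onto. To see this, use (A2) and B\'ezout's identity, and reduce modulo a component of degree $r'$. The minimum norm solution of $\sum_j\bC_j\mathbf G_j=1$ is therefore continuous in $\beta$. Define $(\Gamma v)_{mK-j}=\mathbf G_j(B)v_m$, with $v$ extended by zero.

This is a right inverse with the stated support, and its corresponding submatrix is a right inverse of $A^u$. Thus $AA'$ and $A^u(A^u)'$ are banded with spectra in $[c,C]$. A Neumann series gives the exponential decay of their inverses.

(ii) We may work with the doubly infinite versions of $A$ and $\Gamma$, and restrict the result to $\mathcal I$. The banded matrix $\Pi=I-\Gamma A$ is a projection on the kernel. Suppose that $\xi$ is supported in $U$ and orthogonal to all $\Pi\mathbf 1_u$. Then $\xi=A'\Gamma'\xi$ is a finite combination of rows with fewer than $d$ nonzero entries, so $\xi=0$. Hence finitely supported kernel vectors take arbitrary values on $U$.

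If the radius and the norm could not be bounded uniformly, there would be triples $(\beta_i,U_i,t_i)$ for which the claim fails with $R=C=i$. After translating by multiples of $K$ and passing to a subsequence, $t_i=t$, $\beta_i\to\beta$, and $U_i$ eventually agrees with a fixed set $U$ on every bounded interval. Take finitely supported kernel vectors $y^u$, $u\in U$, for the parameter $\beta$, with $y^u=\mathbf 1_u$ on $U$. The vectors $\Pi_{\beta_i}y^u$ have a common finite support and converge to $y^u$. A bounded combination of them works for large $i$, which is a contradiction. Finally, $Q_{tt}\ge y_t^2/|y|^2$.\qed

\medskip
We enlarge $R$ so that it exceeds $r+K$ and the bandwidth of products such as $\Gamma A$. From now on $\Pi=I-\Gamma A$ refers to the finite matrices.

\begin{lemma}\label{lem:mom}
For all $v$, $t$, and $\lambda\in\mathbb R^{\mathcal I}$,
\[
|E^v\zeta_t|\le C\|\log g\|_\infty,\qquad E^v\exp\langle\lambda,\zeta\rangle\le\exp\bigl(|Q\lambda|^2/2+C|\lambda|_1\bigr).
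\]
These bounds hold with an arbitrary vector in place of $\bar e$, and with $A^u$ in place of $A$.
\end{lemma}

\noindent\textbf{Proof.} Let $y=\Pi\mathbf 1_u$. Given the component of $\zeta$ orthogonal to $y$, the variable $\langle y,\zeta\rangle$ is a centered Gaussian of bounded variance, reweighted by a bounded number of factors $g$. Hence $|E^v\langle y,\zeta\rangle|\le C\|\log g\|_\infty$. The first bound follows because $\zeta_t=\sum_uQ_{ut}\langle\Pi\mathbf 1_u,\zeta\rangle$ and $\sum_u|Q_{ut}|\le C$.

Tilting the law by $\exp(\tau\langle\lambda,\zeta\rangle)$ translates $\zeta$ by $\tau Q\lambda$ and replaces $\bar e$ by $\bar e+\tau Q\lambda$. The first bound did not use the value of $\bar e$. The derivative of $\log E^v\exp(\tau\langle\lambda,\zeta\rangle)$ is therefore at most $\tau|Q\lambda|^2+C|\lambda|_1$. Integrate over $0\le\tau\le1$.\qed

\medskip
Let $I_t$ be the set of times within distance $2R$ of $t$, and let $|e|_t$ be the Euclidean norm of $e$ on $I_t$. Put $\cG_u=\sigma(e_t:t\le u)$.

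\begin{lemma}\label{lem:forget}
Let $H$ depend only on the coordinates in $I_t$, with $|H|\le(1+|e|_t)^k$ for some $k\ge1$. For $1<a<\infty$ and every $u$,
\[
\|E^v[H|\cG_u]-E^vH\|_{L^a(\mathbb P^v)}\le W_t\,\rho^{(t-u)_+}.
\]
Consequently $|\Cov^v(H,\widetilde H)|\le W_t\,\rho^{(t-u)_+}\|\widetilde H\|_{L^a(\mathbb P^v)}$ for every $\cG_u$-measurable $\widetilde H$.
\end{lemma}

\noindent\textbf{Proof.} We use the following form of Harris' theorem~\cite[Theorem 1.3]{HM}. Suppose that a Markov kernel maps a function $\mathcal V\ge0$ to a function at most $\mathcal V/2+C$, and that on $\{\mathcal V\le5C\}$ it dominates $c$ times a fixed probability. Then it contracts differences of probabilities in the total variation norm with weight $1+c'\mathcal V$. Both $c'>0$ and the contraction factor depend only on $c$ and $C$. Being a one-step estimate, this applies to inhomogeneous chains.

By Lemma~\ref{lem:mom} and Jensen's inequality, we may assume that $t-u$ is large and $u\in K\mathbb Z$. Put $u_j=u+jG$, where $G$ is a large multiple of $K$, and let $\zeta^{(j)}$ be the restriction of $\zeta$ to $(u_j-r,u_j]$. The constraints have range $r$, so these blocks form a Markov chain.

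Given $\cG_{u_j}$, the later coordinates of $\zeta$ solve a system with matrix $A^{u_j}$. Its right hand side has norm at most $C|\zeta^{(j)}|$ and is supported near $u_j$. By Lemma~\ref{lem:geom}, its minimum norm solution is at most $C\rho^{t'-u_j}|\zeta^{(j)}|$ at time $t'$. By Lemma~\ref{lem:mom}, the fluctuations around this solution have bounded moments. For large $G$ this gives the drift condition with $\mathcal V=|\cdot|^k$. It also gives $|E^v[H|\cG_{u_j}]|\le W_t(1+|\zeta^{(j)}|^k)$ whenever $u_j<t-2R$.

For the minorization, let $J'$ and $J$ be the block of $\zeta^{(j+1)}$ widened by $R$ and by $2R$. For large $G$ they lie to the right of $u_j$. Let $N_J$ consist of the vectors of $N$ supported in $J$, and decompose $\zeta=\zeta^\perp+\zeta^J$ orthogonally, with $\zeta^J\in N_J$. Given $\zeta^\perp$, the density of $\zeta^J$ is comparable to the standard Gaussian density.

The vector $y=\Pi(\zeta^\perp\ind_{J'})$ belongs to $N_J$ and agrees with $\zeta^\perp$ on the block. Thus $\zeta^{(j+1)}$ is the restriction of $y+\zeta^J$. When $\zeta^{(j)}$ lies in a given bounded set, the moment bounds show that $|y|\le C$ with conditional probability at least $1/2$. On that event, $y+\zeta^J$ has density at least $c$ on the unit ball of $N_J$. This is the minorization.

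Iterate the contraction up to the last $u_j<t-2R$, for two starting points, and average over one of them. We obtain $|E^v[H|\cG_u]-E^vH|\le W_t\rho^{t-u}(1+|\zeta^{(0)}|^k)$. Lemma~\ref{lem:mom} and H\"older's inequality finish the proof.\qed

\medskip
Let $N_t$ consist of the vectors of $N$ supported in $I_t$. Let $E_t$ denote averaging over the cosets of $N_t$ with weight $\prod_uf(e_u)$. It is a conditional expectation under every $\mathbb P^v$, and it preserves the property of depending only on the coordinates in $I_t$. Comparison with the Gaussian law gives $E_t(1+|e|_t)^k\le C(1+|e|_t)^k$.

\begin{lemma}[Transfer of derivatives]\label{lem:transfer}
Let $0\le j\le n$, and let $D$ have compact support and bounded $j$-th derivative.
\begin{description}
\item[(i)] There are bounded coefficients $\lambda_\alpha$ such that
\begin{equation}\label{eq:poly}
\xi_t^j=\sum_\alpha\lambda_\alpha\xi^\alpha\qquad\text{for all }\xi\perp N_t .
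\end{equation}
The sum runs over multi-indices supported within $R$ of $t$, with $|\alpha|=j$, $\alpha_t=0$, and all $\alpha_u\le s$. For every Borel function $H$ of polynomial growth that is invariant under $N_t$,
\begin{equation}\label{eq:transfer}
\int H\,D^{(j)}(e_t)\prod_{u\ne t}f(e_u)\,de=\sum_\alpha\lambda_\alpha\int H\,D(e_t)\,de_t\prod_{u\ne t}f^{(\alpha_u)}(de_u).
\end{equation}
This remains true if one factor $f(x)$ is replaced by $xf(x)$.
\item[(ii)] If $D$ is supported in $J_k$ and $|D|\le\delta\varphi$, then for $H=1$ and for $H=e_u$ with $u\in I_t$,
\[
\bigl|E_t[H\,(D^{(j)}/f)(e_t)]\bigr|\le C\delta\,E_t\bigl[(1+|e|_t)^C\ind\{|e_t-k|\le C\}\bigr].
\]
\item[(iii)] If $g$ is smooth, then $E_t[(1+|e|_t)\,|f'/f|(e_t)]\le C(1+|e|_t)^C$.
\end{description}
\end{lemma}

\noindent\textbf{Proof.} (i) We prove~\eqref{eq:poly} by induction on $j$. If $|\alpha|<n$, then $U=\{u:\alpha_u=s\}$ has at most $d-2$ elements. Lemma~\ref{lem:geom}(ii), applied to $U\cup\{t\}$, gives $\xi_t=-\sum_{u\notin U\cup\{t\}}y_u\xi_u$ on $N_t^\perp$. This expresses $\xi_t\xi^\alpha$ in the required form.

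A polynomial vanishing on $N_t^\perp$ is a sum of multiples of the forms $\langle y,\xi\rangle$, $y\in N_t$. Hence $\partial_t^j-\sum\lambda_\alpha\partial^\alpha$ is a sum of operators that each contain a derivative along $N_t$. Apply it to the distribution $D(e_t)\prod_{u\ne t}f(e_u)$ and test against a smooth invariant $H$ with bounded derivatives. This gives~\eqref{eq:transfer} for such $H$. Both sides are integrals against measures with Gaussian tails, so the identity extends as stated. The argument is the same with a factor $xf(x)$.

(ii) The derivatives of order $i\le s$ of $f$ and of $xf$ are dominated by $C(1+|x|)^{s+1}\varphi(x)(dx+|g^{(s)}|(dx))$, where the second measure is needed only for $i=s$. Also,
\begin{equation}\label{eq:xD}
xD^{(j)}=(xD)^{(j)}-jD^{(j-1)}.
\end{equation}
By (i), it suffices to bound the images modulo $N_t$ of finitely many measures on $\mathbb R^{I_t}$ of the form
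\[
C\delta(1+|e|_t)^C\ind\{e_t\in J_k\}\prod_{u\in I_t}\varphi(e_u)\prod_{u\in U}|g^{(s)}|(de_u)\prod_{u\in I_t\setminus U}de_u,
\]
where $|U|\le d-1$ and $U$ lies within $R$ of $t$. Lemma~\ref{lem:geom}(ii) provides bounded $y^u\in N_t$ with $y^u=\mathbf 1_u$ on $U$.

Move each point $e$ to $e+\sum_{u\in U}b_uy^u$, with the $b_u$ independent and uniform on $|b_u|\le(1+|e|_t)^{-1}$. This leaves the image modulo $N_t$ unchanged, and it changes the Gaussian weight by a bounded factor. For fixed $e_U$, the map from $b$ and the remaining coordinates to the new point has Jacobian one. By~\eqref{eq:class}, the moved measure therefore has a Lebesgue density at most
\[
C\delta(1+|e|_t)^C\ind\{|e_t-k|\le C\}\prod_{u\in I_t}f(e_u).
\]
This proves (ii) almost everywhere. Both sides are continuous in $e$, so it holds everywhere.

(iii) Use the same displacement with $U=\{t\}$ and the measure $|g'|$.\qed

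\subsection{Proof of Theorem~\ref{th:stable}}

\textbf{(i)} Lemma~\ref{lem:mom} gives
\begin{equation}\label{eq:nearlinear}
|\nu_{\beta,f}(v)-\langle\bz,\bar e\rangle|\le C\|\log g\|_\infty,
\end{equation}
which proves the first claim. The $\sigma$-algebra generated by $V_{1-\ell},\dots,V_0$ and by $\varepsilon_t$, $t\le-\ell K$, contains the whole past of $Y$. By Lemma~\ref{lem:forget}, the conditional expectation of $Y_1$ given it is within $C\rho^\ell$ of $\mu^\ell_{\beta,f}$ in $L^2$. Conditioning this on $\mathcal A$ proves the second claim.

\medskip\noindent
\textbf{(ii)} Let $D$ be as in Lemma~\ref{lem:transfer}(ii). We claim that for each fixed $\eta\in(0,1)$,
\begin{equation}\label{eq:key}
\bigl|\Cov^v\bigl(Z,(D^{(j)}/f)(e_t)\bigr)\bigr|\le\delta\rho^{|t|}W_0W_t\,\mathbb P^v(|e_t-k|\le C)^{1-\eta}.
\end{equation}
If $I_t$ is disjoint from the support of $\bz$, replace the second argument by its image under $E_t$. Then apply Lemma~\ref{lem:forget} with $a$ close to one, Lemma~\ref{lem:transfer}(ii), and H\"older's inequality. For the boundedly many other $t$, apply Lemma~\ref{lem:transfer}(ii) and H\"older's inequality to the two terms of the covariance separately.

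By Lemma~\ref{lem:mom}, for every real $\lambda$,
\[
\mathbb P^v(|e_t-k|\le C)\le\exp\bigl(\lambda(\bar e_t-k)+\lambda^2Q_{tt}/2+C|\lambda|\bigr).
\]
Now let $v=A\varepsilon$, where the true innovations have any density in $\cF$. Then $\bar e_t=\sum_uP_{tu}\varepsilon_u$, with $\sum_uP_{tu}^2=1-Q_{tt}$ and $\sum_u|P_{tu}|\le C$. The Gaussian envelope gives $E\exp(x\varepsilon_u)\le\exp(x^2/2+C|x|)$. Choosing $\lambda=k/(2-Q_{tt})$, we find
\[
\bigl\|\mathbb P^v(|e_t-k|\le C)\bigr\|_2\le\exp\Bigl(-\frac{k^2}{2(2-Q_{tt})}+C|k|\Bigr).
\]
Since $Q_{tt}\ge c$, H\"older's inequality with small $\eta$ bounds the $L^2$ norm of the right side of~\eqref{eq:key} by $C\delta\rho^{|t|}e^{-(1/4+c)k^2}$.

\emph{Change of density.} Put $\psi=\tilde f-f$ and $f_\tau=f+\tau\psi\in\cF$. With covariances computed for $f_\tau$,
\begin{equation}\label{eq:derivative}
\frac d{d\tau}\nu_{\beta,f_\tau}(v)=\sum_t\Cov^v\bigl(Z,(\psi/f_\tau)(e_t)\bigr).
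\end{equation}
Let $(\chi_k)$ be a smooth partition of unity formed by integer translates, with $\chi_k$ supported inside $J_k$. If $D^{(j)}=\psi$ on $J_k$, then
\[
\chi_k\psi=\sum_{i=0}^j(-1)^{j-i}\binom ji\bigl(\chi_k^{(j-i)}D\bigr)^{(i)}.
\]
Each summand is covered by~\eqref{eq:key}, with $\delta=Ce^{k^2/2+|k|}\sup_{J_k}|D|$. Summing over $t$ and $k$ and integrating in $\tau$ gives the second term of~\eqref{eq:stable}, for some $\kappa\in(0,1/4)$.

\emph{Change of coefficients.} We keep the density fixed and denote it by $f=\varphi g$. We may assume that $g$ is smooth. Indeed, mollification preserves~\eqref{eq:class} and converges off a countable set, and each coordinate has an atomless law on $\{Ae=v\}$.

Let $\beta$ move at unit speed along a segment in $\cB$, with $Y$ fixed and $v=\mathbf\Phi^*(B)Y$. The flow of the affine field $y(e)=\Gamma(\dot v-\dot Ae)$ carries the spaces $\{Ae=v\}$ into one another. Its Jacobian on them does not depend on $e$, so it cancels in the normalization. Therefore
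\[
\dot\nu=E^v\bigl[\langle\dot\bz,e\rangle+\langle\bz,y(e)\rangle\bigr]+\sum_t\Cov^v\bigl(Z,\ y_t(e)(f'/f)(e_t)\bigr).
\]
The function $y_t$ involves only the entries of $e$ and $\dot v$ near $t$. Arguing as for~\eqref{eq:key}, now with Lemma~\ref{lem:transfer}(iii), we see that the $t$-th covariance has $L^2$ norm at most $C\rho^{|t|}$. The first term and the derivative of the autoregressive part of~\eqref{eq:forecast} are also bounded in $L^2$. Integration along the segment completes the proof.\qed

\subsection{Proof of Theorem~\ref{th:hybrid}}\label{app:hybrid}

By (A1), the map from $\beta$ to its autocorrelation sequence is injective and has injective differential. By compactness, the first $j_0$ autocorrelations define a bi-Lipschitz map on $\cB$ when $j_0$ is large. The innovations have bounded moments of all orders and the filters decay exponentially, so sample autocovariances have errors $O(T^{-1/2})$ in every $L^a$. Hence $\|\widehat\beta-\beta\|_a\lesssim T^{-1/2}$ for every finite $a$.

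For $t>T/2$, the residual equals $\varepsilon'_t+u_t$, where $u_t$ depends only on earlier innovations and $\|u_t\|_a\lesssim T^{-1/2}$. The event $\Omega=\{\max_t|u_t|\le1\}$ therefore has $\mathbb P(\Omega^c)\lesssim T^{-a}$ for every $a$.

Let $\bar u_t$ be $u_t$ truncated to $[-1,1]$, and let $F$ be the true distribution function. Let $\overline F(x)$ be the average of $F(x-\bar u_t)$ over $T/2<t\le T$. Let $H(x)$ be the average of the martingale differences $\ind\{\varepsilon'_t+\bar u_t\le x\}-F(x-\bar u_t)$. On $\Omega$,
\[
\widehat F-F=H+(\overline F-F).
\]
Put $\gamma(x)=Ce^{-x^2/4+C|x|}$. Orthogonality of martingale differences and~\eqref{eq:class} give, for $0\le b\le1$,
\begin{align}
\|H(x)\|_2+\|\overline F(x)-F(x)\|_2&\le T^{-1/2}\gamma(x),\label{eq:emp1}\\
\|H(x+b)-H(x)\|_2\le(b/T)^{1/2}\gamma(x),\qquad E\int_{J_k}|\overline F'-f|&\le T^{-1/2}\gamma(k).\label{eq:emp2}
\end{align}
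The last bound holds because the variation of $f$ on $[k-2,k+2]$ is at most $\gamma(k)$.

Since $\kappa_1<1/4$, Minkowski's inequality and~\eqref{eq:emp1} show that $\ind_\Omega\int e^{\kappa_1x^2}|\widehat F-F|$ has $L^2$ norm $O(T^{-1/2})$. This weighted distance is bounded between any two members of $\cF$. By the choice of $\widehat f$, its distribution function is thus at mean square distance $O(1/T)$ from $F$.

Finally, $\delta_{2,k}(\tilde f-f)\le\int_{J_k}|\widetilde F-F|$ and $n\ge2$. Apply Theorem~\ref{th:stable}(ii) with $j=2$, conditionally on the independent sample $X'$, and then Theorem~\ref{th:stable}(i).\qed

\subsection{Proof of the upper bound in Theorem~\ref{th:main}}

We combine candidate models by exponential weighting~\cite{JRT}. The device of averaging over the length of the memory is taken from~\cite{HJW}. Put $\ell=\lfloor M/4\rfloor$.

\begin{lemma}\label{lem:weights}
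Let $(\beta_i,f_i)$ be a countable family in $\cB\times\cF$, with positive masses satisfying $\sum_i\varpi_i\le1$. There is a forecast based on $Y_1,\dots,Y_M$ such that, under every $(\beta,f)\in\cB\times\cF$,
\[
E(\widehat Y-\mu_M)^2\lesssim\inf_i\Bigl\{\|\mu^\ell_{\beta_i,f_i}-\mu^\ell_{\beta,f}\|_2^2+\frac{1+\log(1/\varpi_i)}M\Bigr\}.
\]
\end{lemma}

\noindent\textbf{Proof.} We may normalize the masses to have sum one. Put $\mu^\infty_m=E[Y_{m+1}|Y_j,\ j\le m]$ and $\eta_m=Y_{m+1}-\mu^\infty_m$. By Lemma~\ref{lem:mom} and martingale convergence, the conditional Laplace transform of $\eta_m$ is at most $\exp(Cx^2+C|x|)$. Since $\eta_m$ is conditionally centered, it is at most $\exp(Cx^2)$ with a larger constant.

We first locate $\mu^\infty_m$ up to a constant. At origin $m$, the linear forecast $\mu^\ell_{\tilde\beta,\varphi}$ equals $\sum_jb_j(\tilde\beta)Y_{m-j}$, with $|b_j|\le C\rho^j$. Let $\beta_m\in\cB$ minimize its average squared error over the origins $m-\ell,\dots,m-1$. The largest deviation of this average from its mean is at most an exponentially weighted sum of deviations of sample second moments. It is therefore $O(M^{-1/2})$ in every $L^a$.

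The spectral density of $Y$ is bounded below by (A2). By Theorem~\ref{th:stable}(i) with $f=\varphi$, the filter $b(\beta)$ gives the linear projection on the infinite past up to $O(\rho^\ell)$. It follows that $|b(\beta_m)-b(\beta)|^2$ is $O(M^{-1/2})$ in every $L^a$. Moreover,
\[
|b_j(\beta_m)-b_j(\beta)|\le C\rho^{j/2}|b(\beta_m)-b(\beta)|^{1/2}.
\]
The two linear forecasts thus differ by a variable with eighth moment $O(1/M)$. Let $\mathcal J_m$ be the interval of radius $C_0+1$ around the fitted one, and let $\Delta_m$ be the distance from $\mu^\infty_m$ to $\mathcal J_m$. Theorem~\ref{th:stable}(i) gives $E\Delta_m^2\lesssim1/M$.

Let $\bar\mu_{i,m}$ be the point of $\mathcal J_m$ closest to the $i$-th candidate forecast at origin $m$, and put $D_{i,m}=\bar\mu_{i,m}-\mu^\infty_m$. Then
\begin{equation}\label{eq:clip}
ED_{i,m}^2\lesssim\|\mu^\ell_{\beta_i,f_i}-\mu^\ell_{\beta,f}\|_2^2+1/M,\qquad D_{i,m}^2\lesssim\min(D_{i,m}^2,1)+\Delta_m^2.
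\end{equation}
For a small constant $\lambda>0$, define probability weights and a forecast by
\[
\varpi_i^{m,j}\propto\varpi_i\exp\Bigl(-\lambda\sum_{u=m-j}^{m-1}(Y_{u+1}-\bar\mu_{i,u})^2\Bigr),\qquad
\widehat Y=\frac1\ell\sum_{j=0}^{\ell-1}\sum_i\varpi_i^{M,j}\bar\mu_{i,M}.
\]
This forecast uses at most the last $3\ell+p\le M$ observations.

Put $L_{i,m}=(Y_{m+1}-\bar\mu_{i,m})^2-\eta_m^2=D_{i,m}^2-2\eta_mD_{i,m}$. For small $\lambda$, the conditional mean of $e^{-\lambda L_{i,m}}$ given the past is at most $e^{-\lambda D_{i,m}^2/2}$. For any index $i_0$, telescoping gives
\[
-\sum_{j=0}^{\ell-1}\log\sum_i\varpi_i^{j,j}e^{-\lambda L_{i,j}}\le\log(1/\varpi_{i_0})+\lambda\sum_{j=0}^{\ell-1}L_{i_0,j}.
\]
Use $-\log x\ge1-x$ and take expectations:
\[
c\sum_{j=0}^{\ell-1}E\sum_i\varpi_i^{j,j}\min(D_{i,j}^2,1)\le\log(1/\varpi_{i_0})+\lambda\ell\,ED_{i_0,0}^2 .
\]
By stationarity, the $j$-th expectation on the left is unchanged when the origin $j$ is moved to $M$. The lemma follows from Jensen's inequality, \eqref{eq:clip}, and Theorem~\ref{th:stable}(i).\qed

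\medskip
We use the following bound of Birman and Solomjak~\cite{BS}. On a bounded interval, let $j\ge1$ and $a\ge1$ satisfy $ja>1$. The set $\{D:\|D^{(j)}\|_{L^a}\le1\}$, taken modulo polynomials of degree less than $j$, can be covered by $\exp(C\eta^{-1/j})$ balls of radius $\eta$ in the uniform norm. By closure, for $a=1$ the derivative may be a measure.

\emph{The case $T\le T_*$.} An $n$-fold primitive of $f\in\cF$ has a derivative of order $n+s=ds$ whose mass on $J_k$ is at most $Ce^{-k^2/2+C|k|}$. Cover these primitives on each $J_k$ with accuracy $\delta e^{-k^2/4}$. From each combination of balls that contains a member of $\cF$, select one member. Take the product of this set with a $\delta$-net of $\cB$.

The sum over $k$ of the entropies converges, and the resulting family has log-cardinality $O(\delta^{-1/(ds)})$. By~\eqref{eq:stable} with $j=n$, it approximates every forecast within $C\delta$. Lemma~\ref{lem:weights}, with equal masses and $\delta=M^{-ds/(2ds+1)}$, gives the first rate in~\eqref{eq:main}.

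\emph{The case $T\ge T_*$.} Put $h=(T/(KM))^{1/(2n)}$ and $\delta=T^{-1/2}h^{n-1/2}$, so that $\delta^2=1/(KMh)$. For an integer $i\ge1$, let $\mathcal M_i$ be the set of models $(\tilde\beta,\tilde f)$ such that $|\tilde\beta-\widehat\beta|\le iT^{-1/2}$ and such that on every $J_k$ there is a decomposition
\[
\widehat F-\widetilde F=G_0+G_1,\qquad \|G_0\|_{L^2(J_k)}+h\|G_1'\|_{L^1(J_k)}\le i\,(h/T)^{1/2}e^{-\kappa_2k^2}.
\]
For the true model, on $\Omega$, take
\[
H_h(x)=\frac1h\int_0^hH(x+b)\,db,\qquad G_0=H-H_h,\qquad G_1=H_h+\overline F-F,
\]
with $H$ and $\overline F$ as in Appendix~\ref{app:hybrid}. By~\eqref{eq:emp2}, the mean of $\|G_0\|_{L^2(J_k)}+h\|G_1'\|_{L^1(J_k)}$ is $O((h/T)^{1/2}\gamma(k))$. Also $\sum_ke^{\kappa_2k^2}\gamma(k)<\infty$. Hence the least $i_*$ for which $\mathcal M_{i_*}$ contains the true model satisfies $E[i_*\ind_\Omega]\le C$.

Cover the $(n-1)$-fold primitives of the admissible $G_0$ and $G_1$ on $J_k$ with accuracy $\delta e^{-\kappa_1k^2}$. We use the entropy bound with $(j,a)=(n-1,2)$ for $G_0$ and with $(j,a)=(n,1)$ for $G_1$. The two entropies are at most
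\[
C\bigl(ih^{1-n}e^{-(\kappa_2-\kappa_1)k^2}\bigr)^{1/(n-1)}\qquad\text{and}\qquad C\bigl(ih^{-n}e^{-(\kappa_2-\kappa_1)k^2}\bigr)^{1/n}.
\]
Their sum over $k$ is $O(i/h)$, and so is the entropy of a $\delta$-net for $\tilde\beta$.

In the difference of two models $\widehat F$ cancels, and these primitives become $n$-fold primitives of the difference of the densities. By~\eqref{eq:stable}, there are $\exp(Ci/h)$ candidates that approximate every forecast from $\mathcal M_i$ within $C\delta$. They can be chosen measurably in $X'$, by greedy selection in $\mathcal M_{i+1}$ from a fixed countable dense set of models.

Spread the mass $2^{-i-1}$ equally over these candidates, and give mass $1/2$ to one fixed model. Apply Lemma~\ref{lem:weights} conditionally on $X'$. The estimation error is at most a constant times
\[
\delta^2+\frac{1+E[i_*\ind_\Omega]}{Mh}+\mathbb P(\Omega^c)\lesssim\frac1{Mh},
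\]
because $T$ is at least a fixed power of $M$. This is the second rate in~\eqref{eq:main}.\qed

\subsection{Proof of the lower bound in Theorem~\ref{th:main}}

Fix $\beta$ with $d(\beta)=d$. The minimax error is nonincreasing in $T$, and the two rates agree at $T_*$. We may therefore assume $T\ge T_*$. The proof adapts the van Trees argument~\cite{GL} to a target that depends on the data.

\medskip\noindent
\textbf{Step 1: reduction to finitely many innovations.} Let $\widetilde Y$ solve $\mathbf\Phi^*(B)\widetilde Y_m=V_m$ for $m>-M$, with zero earlier values. The difference $\Delta=Y-\widetilde Y$ depends only on $\varepsilon_t$, $t\le-KM$, and $E\sum_{m\ge1}|\Delta_m|\lesssim\rho^M$. Subtract from $\varepsilon$ the image under $\Gamma$ of $\mathbf\Phi^*(B)(\Delta_m\ind\{m\ge1\})$. This changes only positive times, and it turns $Y_1,\dots,Y_M$ into $\widetilde Y_1,\dots,\widetilde Y_M$. Since $f$ has bounded variation, the laws of these two samples are within $C\rho^M$ in total variation.

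The same argument, with $\mathbf\Phi/\mathbf\Theta$ as the inverse filter, applies to $X'$. It shows that the law of $X'$ is within $C\rho^T$ of the law of a known function of $2T$ independent innovations.

By Theorem~\ref{th:stable}(i), we may take $\mu^{M-p}_{\beta,f}$ as the target and truncate any forecast to within $C_0$ of $\mu^{M-p}_{\beta,\varphi}$. The loss is then bounded, so the samples can be replaced as above. The autoregressive term in~\eqref{eq:forecast} is known. Lengthening the window changes $\nu_{\beta,f}$ by $O(\rho^M)$ in $L^2$. All these errors are negligible.

It thus suffices to take $\ell=2M$ and to bound from below the error of estimating $\nu_{\beta,f}(V)$, given $V=A\varepsilon$ and $2T$ independent draws from $f$.

\medskip\noindent
\textbf{Step 2: a combination of $d$ innovations that affects the forecast.} Let $\mathbf\Theta^*$ be the invertible moving average polynomial of $V$. As $\ell\to\infty$, the vector $Q\bz$ converges to the coefficients of the linear innovation of $V_1$, whose generating function is $\bC(z)/\mathbf\Theta^*(z^K)$. By (A3), $\mathbf\Theta^*$ is not constant. By (A2), some $\bC_j/\mathbf\Theta^*$ is then not a polynomial. The limit of $Q\bz$ therefore has infinitely many nonzero entries at times congruent to $-j$ modulo $K$.

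Every nonzero finite combination of rows has a nonzero entry in that residue class, because $\bC_j\ne0$. Translate a combination with $d$ nonzero entries suitably far into the past. We obtain a fixed vector $\xi\perp N$, with support $S$ disjoint from that of $\bz$, such that
\[
|S|=d,\qquad|(Q\bz)_S|\ge c\quad\text{for all large }\ell.
\]
Normalize $\xi$ so that $\xi_{t_0}=1$ for some $t_0\in S$.

\medskip\noindent
\textbf{Step 3: the family of densities.} Choose a compactly supported function $b$ with $\int b=\int xb=0$, such that $b^{(s)}$ is the unit mass at zero plus a bounded function. A cutoff of $x_+^{s-1}/(s-1)!$ with two smooth corrections will do. Divide $[1/4,1/2)$ into intervals $[x_k,x_k+h)$, where $1/(4h)$ is an integer. Let $\chi\ge0$ be a nonzero smooth function supported in $(0,1)$. For $\omega_k\in[-1,1]$, put
\[
D_k(x)=\tau h^{ds}\chi\Bigl(\frac{x-x_k}h\Bigr),\qquad f_\omega=\varphi+\tau b+\sum_k\omega_kD_k^{(n)}.
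\]
Since $n\ge2$, $f_\omega$ has mass one and mean zero. For a small fixed $\tau$ it belongs to $\cF$ for all $h$ and $\omega$, with $g=1+O(\tau)$. Its $s$-th derivative is an atom of mass $\tau$ at zero, plus a function bounded by $C(1+|x|)^s\varphi(x)$. Write $\nu_\omega=\nu_{\beta,f_\omega}(Ae)$.

Let $t\in S$ and $x\in[1/4,1/2]$. Denote by $E_{t,x}$ the expectation when $e_t=x$, $e=0$ on $S\setminus\{t\}$, and the other coordinates are independent with density $f_\omega$. Their variance is $\sigma^2=1+O(\tau)$. Since $\langle P\bz,Q\bz\rangle=0$ and $P\bz=-Q\bz$ on $S$,
\[
E_{t,x}\bigl[\langle P\bz,e\rangle\langle Q\bz,e\rangle\bigr]=\sigma^2|(Q\bz)_S|^2-x^2(Q\bz)_t^2\ge c.
\]
By~\eqref{eq:nearlinear}, $Z-\nu_\omega=\langle Q\bz,e\rangle+O(\tau)$ everywhere. Let $G$ be $\langle P\bz,e\rangle$ truncated at a large constant. It is a bounded function of $Ae$ and does not depend on $\omega$. We fix $\tau$ small enough that
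\begin{equation}\label{eq:positive}
E_{t,x}[G(Z-\nu_\omega)]\ge c.
\end{equation}

\medskip\noindent
\textbf{Step 4: the effect of one coordinate on the forecast.} Let $\ind_k$ be the indicator of $\langle\xi,e\rangle\in[x_k,x_k+h)$. These events are disjoint, are determined by $V$, and have probability $O(h)$. Put $\lambda_*=\prod_{u\in S}\xi_u^{-s}$. We claim that for small $h$, uniformly in $k$, $\omega$, and large $M$,
\begin{equation}\label{eq:numerator}
\operatorname{sign}(\lambda_*)\,E_\omega[G\,\ind_k\,\partial_{\omega_k}\nu_\omega]\ge ch^{ds+1}.
\end{equation}
By~\eqref{eq:derivative}, the expectation equals $\sum_t\mathcal T_t$, where
\[
\mathcal T_t=\int G\,\ind_k\,(Z-\nu_\omega)\,D_k^{(n)}(e_t)\prod_{u\ne t}f_\omega(e_u)\,de .
\]
Integrating first over $e_{t_0}$ shows that $E_\omega[\ind_kW_0W_t]\lesssim h$. Thus~\eqref{eq:key} gives $|\mathcal T_t|\lesssim\rho^{|t|}h^{ds+1}$.

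For a finer estimate we apply~\eqref{eq:transfer}. The functions $G$, $\ind_k$, and $\nu_\omega$ are invariant under $N$. We treat the linear factor $Z$ with~\eqref{eq:xD} and with $(xf)^{(i)}=xf^{(i)}+if^{(i-1)}$. This gives
\[
\mathcal T_t=\sum_{|\alpha|=n}\lambda_\alpha\int G\,\ind_k\,(Z-\nu_\omega)\,D_k(e_t)\,de_t\prod_{u\ne t}f_\omega^{(\alpha_u)}(de_u)+\mathcal T_t',
\]
where $\mathcal T_t'$ is a sum of the same kind with $|\alpha|=n-1$ and without the factor $Z-\nu_\omega$.

Split each $f_\omega^{(s)}$ into its atom and its density. In a resulting term, let $U$ be the set of coordinates that carry the atom, so that $|U|\le d-1$. There are two cases.
\begin{itemize}
\item Suppose that $S\not\subset U\cup\{t\}$. Integrating $\ind_k$ over a coordinate in $S\setminus(U\cup\{t\})$ gives a factor $O(h)$. Integrating $D_k$ gives a factor $O(h^{ds+1})$. The term is $O(h^{ds+2})$.
\item Otherwise $S=U\cup\{t\}$, and $\alpha$ equals $s$ on $U$ and zero elsewhere. Then $\langle\xi,e\rangle=\xi_te_t$ and $e_t\ge1/4$, so for small $h$ the term vanishes unless $\xi_t=1$. When $\xi_t=1$, evaluate~\eqref{eq:poly} at $\xi$ with $j=n$. Only this $\alpha$ contributes, whence $\lambda_\alpha=\lambda_*$. The term equals
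\[
\lambda_*\tau^{d-1}\int D_k(x)\,E_{t,x}[G(Z-\nu_\omega)]\,dx .
\]
\end{itemize}
By~\eqref{eq:positive}, the surviving terms of the second kind all have the sign of $\lambda_*$ and size at least $ch^{ds+1}$. There is one for $t=t_0$. The other terms add up to at most $C\sum_t\min(\rho^{|t|},h)\,h^{ds+1}=o(h^{ds+1})$. This proves~\eqref{eq:numerator}.

\medskip\noindent
\textbf{Step 5: the information in the aggregated sample.} The score of $V$ with respect to $\omega_k$ is
\[
\mathsf s_k(v)=\sum_tE^v\bigl[(D_k^{(n)}/f_\omega)(e_t)\bigr].
\]
For $|\eta_k|\le1$, put $\mathsf s_\eta=\sum_k\eta_k\mathsf s_k$. Then $\mathsf s_\eta(v)=\sum_tE^vO_t$, where $O_t=E_t[\sum_k\eta_k(D_k^{(n)}/f_\omega)(e_t)]$. The $D_k$ have disjoint supports, so Lemma~\ref{lem:transfer}(ii) gives $|O_t|\lesssim h^{ds}(1+|e|_t)^C$.

Change one coordinate $e_u$ by an amount $x$, so that $v$ becomes $v+xA\mathbf 1_u$. For the boundedly many $t$ with $I_t\cap I_u\ne\emptyset$, use $|E^vO_t|\le h^{ds}W_t$ at both ends. For the other $t$, we may assume as before that $g$ is smooth. The derivative of $E^{v+xA\mathbf 1_u}O_t$ in $x$ is then the covariance of $O_t$ with $E_u[(f_\omega'/f_\omega)(e_u)]$. By Lemmas~\ref{lem:forget} and~\ref{lem:transfer}(iii), it is at most $h^{ds}\rho^{|t-u|}W_tW_u$ in absolute value. Summing over $t$,
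\begin{equation}\label{eq:influence}
\sup_\eta\bigl|\mathsf s_\eta(Ae+xA\mathbf 1_u)-\mathsf s_\eta(Ae)\bigr|\lesssim h^{ds}\Bigl(1+|x|^C+\sum_t\rho^{|t-u|}|e_t|^C\Bigr).
\end{equation}
The Efron--Stein inequality bounds a variance by half the sum of the mean square changes caused by resampling each independent coordinate. Scores have mean zero, so $E_\omega\mathsf s_\eta^2\lesssim Mh^{2ds}$. Averaging over independent signs $\eta_k$ gives
\begin{equation}\label{eq:trace}
\sum_kE_\omega\mathsf s_k(V)^2\lesssim Mh^{2ds}.
\end{equation}

Let $\widetilde V$ be obtained from $V$ by resampling $\varepsilon_{t_0}$. Given $\widetilde V$, the event defining $\ind_k$ has probability $O(h)$. Using~\eqref{eq:influence}, \eqref{eq:trace}, and $\sum_k\ind_k\le1$, we get
\begin{equation}\label{eq:localtrace}
\sum_kE_\omega[\ind_k\mathsf s_k(V)^2]\lesssim h\sum_kE_\omega\mathsf s_k(\widetilde V)^2+h^{2ds}\lesssim Mh^{2ds+1}+1.
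\end{equation}

\medskip\noindent
\textbf{Step 6: conclusion.} Give the $\omega_k$ independent priors with density $\cos^2(\pi\omega_k/2)$ on $[-1,1]$. Let $\mathsf S_k$ be the derivative in $\omega_k$ of the logarithm of the joint density of $\omega$ and the data. For any estimator $\widehat\nu$ with finite Bayes risk, integration by parts gives
\[
E[(\widehat\nu-\nu_\omega)\,G\,\ind_k\mathsf S_k]=E[G\,\ind_k\,\partial_{\omega_k}\nu_\omega].
\]
Sum over the $1/(4h)$ values of $k$, and use~\eqref{eq:numerator} and the Cauchy--Schwarz inequality:
\[
E(\widehat\nu-\nu_\omega)^2\ge\frac{c\,h^{2ds}}{\sum_kE[\ind_k\mathsf S_k^2]}.
\]
The score $\mathsf S_k$ has three parts. The prior contributes $O(1)$ to the denominator. The $2T$ independent draws contribute $O(Th^{2s+1})$, because $\int(D_k^{(n)})^2/f_\omega\lesssim h^{2s+1}$. The contribution of $V$ is~\eqref{eq:localtrace}. A further independent aggregated sample, reduced as in Step 1, contributes $O(Mh^{2ds+1})$ by~\eqref{eq:trace}. Therefore
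\[
E(\widehat\nu-\nu_\omega)^2\ge\frac{c\,h^{2ds}}{1+Th^{2s+1}+Mh^{2ds+1}}.
\]
Take $h\asymp(T/M)^{1/(2n)}$, with a constant small enough for Step 4. The last two terms of the denominator have the same order, and they are bounded below because $T\ge T_*$. The right side is then at least $c/(Mh)$, as required.\qed

\subsection{Proof of Corollary~\ref{cor:linear}}

Fix $\beta$. Suppose that, for every $f\in\cF$, the conditional expectation given the infinite past of $Y$ equals the linear projection. By Theorem~\ref{th:stable}(i), the forecast $\mu^{M-p}_{\beta,\varphi}$ would then have error $O(\rho^M)$ uniformly on $\cF$. This contradicts Theorem~\ref{th:main} with $\cB=\{\beta\}$.

Hence the two mean square errors differ by a positive amount for some $f$. A linear forecast with independently computed coefficients does no better than the projection on the infinite past. The characteristic error converges to the error of the conditional expectation given the infinite past. The claim follows.\qed

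\subsection{Proof of Proposition~\ref{prop:generic}}

Consider a minor of the matrix $(c_{t-mK})$, with rows $m_1<\dots<m_k$ and columns $t_1<\dots<t_k$. Call it admissible if $0\le t_i-m_iK\le r$ for all $i$. We first show that each admissible minor is a nonzero polynomial in $\beta$. We use entries of widely separated sizes, as is done for superregular matrices in coding theory~\cite{ANP}.

Take $\mathbf\Phi(z)=\prod_{i\le p}(1-\eta^iz)$ and $\mathbf\Theta(z)=\prod_{i\le q}(1+\eta^{p+i}z)$. For $0\le i\le r$, the lowest order term of $c_i$ is a nonzero multiple of $\eta^{o_i}$. The successive increments of $o_i$ are $0$ repeated $K-K^*$ times, then each of $1,\dots,p$ repeated $K-1$ times, and then $p+1,\dots,p+q$. No value is repeated $K$ times, so $o_{i+K}-o_i$ is strictly increasing in $i$.

In a nonzero term of the expansion of a minor, undoing an inversion keeps all indices in $[0,r]$ and strictly lowers the order in $\eta$. The diagonal is therefore the unique term of lowest order, and the minor is not identically zero. Likewise, $\sum_ic_ic_{i+K}$ has the unique lowest term $c_0c_K$. There are countably many minors. For almost every $\beta$, all admissible minors are thus nonzero, and (A3) holds. Fix such a $\beta$.

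If the $\bC_j$ had a common root $z_0$, it would be nonzero because $c_0=w_K\ne0$. Then $\sum_{m=0}^kz_0^{-m}c_{t-mK}=0$ for $r\le t\le kK$. For $k\ge r$, this range contains the columns $t_m=\max(r+m,mK)$, $0\le m\le k$, which form an admissible minor. This contradiction proves (A2).

Now take a combination of rows $m\in\Sigma$ with nonzero coefficients, and let $\mathcal Z$ be the set of its zero entries. Suppose that the intervals $[mK,mK+r]$, $m\in\Sigma$, had distinct representatives in $\mathcal Z$. After sorting, these would give a vanishing admissible minor, which is impossible. By Hall's marriage theorem, there is a nonempty $\Sigma'\subset\Sigma$ whose intervals contain at most $|\Sigma'|-1$ points of $\mathcal Z$. Their union has at least $r+|\Sigma'|$ points, so the combination has at least $r+1$ nonzero entries. A single row has exactly $r+1$, and hence $d(\beta)=r+1$.

Finally, (A1)--(A3) are open conditions. For (A2) this follows from the surjectivity in the proof of Lemma~\ref{lem:geom}(i). The limiting argument in the proof of Lemma~\ref{lem:geom}(ii) uses the free distance only at the limit point. It shows that, for all parameters near $\beta$, kernel vectors take arbitrary values on any set of $r$ coordinates. No nonzero combination of rows can then have fewer than $r+1$ nonzero entries, so $d=r+1$ on a small ball.\qed

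\end{document}
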